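# Optimal sequential tests with nuisance parameters and the cost of not knowing the variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wald–Wolfowitz theorem is extended, to within $o(1)$ observations, to hypotheses with nuisance parameters in multiparameter exponential families. The error probabilities stay bounded away from zero while the hypotheses approach each other. The sequential generalized likelihood ratio test is shown to minimize both expected sample sizes, averaged over any region of the nuisance parameter, and the number of observations it loses by not knowing that parameter is evaluated. For a normal mean with unknown and unbounded variance, the minimum is attained by a $t$-test with prescribed error bounds. When both bounds are $5\%$, the limiting cost of not knowing the variance is about $5.14$ observations.

*AMS subject classifications:* primary 62L10; secondary 62F05, 60K05.

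*Keywords and phrases:* sequential $t$-test, Wald–Wolfowitz theorem, nuisance parameter, statistical curvature.

## 1. Introduction

Wald and Wolfowitz [21] proved that the sequential probability ratio test (SPRT) of two simple hypotheses minimizes both expected sample sizes among all tests whose error probabilities are no larger than its own. For composite hypotheses, optimality has mostly been studied as the error probabilities tend to zero. In that limit Lorden [16] came within $o(1)$ observations of the optimum for finitely many parameter values, and Lai [13] treated invariant SPRTs. Fellouris and Tartakovsky [10] and Liu and Song [15] came within $O(1)$ for discrete composite and multiple hypotheses.

Bartroff [3] constructed three-stage $t$-tests that come within $O(\sqrt{A\log A})$ observations of the best sequential test when the error probabilities are roughly $e^{-A}$. The variance is bounded there and the hypotheses are separated, and he asked what happens for hypotheses of higher dimension or without separation. Bartroff and Lai [4] developed multiparameter three-stage tests. If the bound on the variance is dropped, however, the sample size can be large for a different reason: the error probabilities are ordinary, and the hypotheses are close. Baker [1] and Hall [11] proposed sequential $t$-tests for unrestricted variance. Bartlett [2] and Cox [7] proposed tests of close hypotheses with general nuisance parameters, whose Brownian approximation was studied by Breslow [5]. As far as we know, the theory in this regime is only of first order, and the best sequential test has not been identified beyond that order. The corresponding second-order question for fixed-width confidence intervals was studied by Simons [18] and Woodroofe [22].

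In this paper we determine the optimum for close hypotheses to within $o(1)$ observations, for any number of nuisance parameters. Theorem 2.4 shows that the sequential generalized likelihood ratio (GLR) test needs an explicit, finite number of observations more than the SPRT that knows the nuisance parameter. The formula involves curvatures of the kind introduced by Efron [8]. Theorem 3.2, the main result, shows that no test does better under either hypothesis. Theorem 4.2 shows that, for error bounds prescribed at every variance, the optimal expected sample size of a $t$-test of $\mu\le\mu_0$ against $\mu\ge\mu_1$ is
$$\frac{2K_i\sigma^2}{(\mu_1-\mu_0)^2}+\frac14+2\kappa_i+o(1)\qquad(\mu=\mu_i,\ \sigma\to\infty).$$
The first term is Wald's lower bound and the second is the cost of overshoot. The third, a Brownian constant defined in (2.3), is the cost of not knowing $\sigma$. Section 5 gives examples and states what remains open.

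## 2. Sequential GLR tests

Let $X_1,X_2,\ldots$ be i.i.d. vectors with density $\exp\{\theta\cdot x-\psi(\theta)\}$ with respect to a measure that gives no mass to hyperplanes. Let $\theta=\theta(\gamma,\eta)$, where $\gamma$ is real and the vector $\eta$ ranges over a bounded open set $\mathcal U$. We assume that $\theta$ is a smooth one-to-one immersion of a neighborhood of $\{0\}\times\overline{\mathcal U}$ into the interior of the natural parameter space, so curved families are allowed. The hypotheses are
$$H_0:\gamma=-\delta/2\quad\text{vs.}\quad H_1:\gamma=\delta/2,\qquad\delta\to0.$$

Let $s$ and $\ell$ be the scores for $\gamma$ and $\eta$ at $\gamma=0$. We assume that they are uncorrelated for every $\eta$. This is a normalization, obtained by adding to $\eta$ a suitable function of $\eta$ multiplied by $\gamma$. With moments taken at $(0,\eta)$, put $\mathcal I=Es^2$ and $J=E\ell\ell'$, and write
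$$\partial_\eta s=ks+\Gamma J^{-1}\ell+r,\qquad \Gamma=E[(\partial_\eta s)\ell'],\tag{2.1}$$
where $k$ is a nonrandom vector and $r$ is uncorrelated with $s$ and $\ell$. Differentiating $Es=0$ twice gives $E\partial_\eta s=0$ and $E\partial^2_\eta s=-\Gamma$.

A test is a pair $(N,D)$, where $N$ is the sample size and $H_D$ is accepted. Tests may be randomized and may depend on $\delta$. They are assumed to have finite expected sample sizes. Write $P_i=P_{i,\eta}$ for probability under $H_i$. Let $L_n(\gamma,\eta)$ be the log-likelihood, and set
$$Z_n=Z_n(\eta)=L_n(\delta/2,\eta)-L_n(-\delta/2,\eta),\qquad I_i=|E_iZ_1|\sim\delta^2\mathcal I/2.$$
For positive error bounds with $\alpha_0+\alpha_1<1$, define
$$b_0=\log\frac{\alpha_1}{1-\alpha_0},\qquad b_1=\log\frac{1-\alpha_1}{\alpha_0},\tag{2.2}$$
$$K_0=-(1-\alpha_0)b_0-\alpha_0b_1,\qquad K_1=\alpha_1b_0+(1-\alpha_1)b_1.$$
Let $n_i^*=n_i^*(\eta)$ be the infimum of $E_iN$ over tests with $P_j(D\ne j)\le\alpha_j$, $j=0,1$, when $\eta$ is known.

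Fix thresholds $a_0<0<a_1$. Under $P_i$, let $B$ be a Brownian motion with unit variance and drift $i-\frac12$, and let $T$ be its exit time from $(a_0,a_1)$. Define
$$\kappa_i=E_i\frac{B_T^2}{T},\qquad
\Delta_i(\eta)=\kappa_i\,k'J^{-1}k+\frac{E\,r'J^{-1}r+\frac12\operatorname{tr}\{(J^{-1}\Gamma)^2\}}{\mathcal I}.\tag{2.3}$$
Put $\varepsilon_j=2j-1$. Let $R_j$ have the limiting law of the overshoot, over a distant level, of the mean zero random walk with steps $\varepsilon_js$. Denote its mean and variance by $\rho_j$ and $v_j$, and let $\bar v_i=\sum_jv_jP_i(B_T=a_j)$.

Proofs are given under $P_1$, since the substitution $\gamma\to-\gamma$ exchanges the hypotheses. In this section $\eta$ and the thresholds may vary with $\delta$, provided they converge to admissible values. The conclusions are therefore locally uniform, with continuous limits. The letters $c,C$ denote positive constants.

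The first lemma is Wald's lower bound with its remainder retained. Let
$$g(x)=e^{-x}-1+x.$$

**Lemma 2.1.** *If $\alpha_j':=P_j(D\ne j)\le\alpha_j$ for $j=0,1$, then*
$$I_1E_1N\ge K_1+E_1g(Z_N-b_D),$$
*with equality when $\alpha'_j=\alpha_j$ for both $j$.*

*Proof.* The identities $E_1Z_N=I_1E_1N$ and $E_1[e^{-Z_N};D=j]=P_0(D=j)$ give
$$E_1g(Z_N-b_D)=I_1E_1N-K_1-(e^{b_1}-e^{b_0})(\alpha_0-\alpha_0')-(b_1-b_0)(\alpha_1-\alpha_1').\qquad\square$$

Since $g$ is quadratic at zero, a first-order description of $(Z_N-b_D)/\delta$ will determine $E_1N$ to within $o(1)$.

Let $\bar x$ be the mean of $X_1$ at $(0,\eta)$, and put $S_n=\sum_{i\le n}(X_i-\bar x)$ and $t_n=\delta^2n$. We regard $s,\ell,r$ as linear functions of $x-\bar x$. The increments $\zeta_n=(Z_n-Z_{n-1})/\delta$ equal $s(X_n-\bar x)+O(\delta^2(1+|X_n|))$. By Donsker's theorem,
$$(\delta S_{\lfloor t/\delta^2\rfloor},Z_{\lfloor t/\delta^2\rfloor})\Rightarrow(W_t,s(W_t))$$
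for a Brownian motion $W$. The process $s(W)$ has drift $\mathcal I/2$ and variance $\mathcal I$. The processes $\ell(W)$ and $r(W)$ have no drift, and the three processes are independent. Let $\tau$ be the exit time of $s(W)$ from $(a_0,a_1)$, so that $\mathcal I\tau$ is distributed as $T$. In limiting expressions, $D$ is defined by $s(W_\tau)=a_D$.

The next lemma adapts the nonlinear renewal theory of Lai and Siegmund [14] to vanishing drift. Given adapted sequences $\xi_{j,n}$ and a fixed $n_0\ge1$, put
$$x_{j,n}=\varepsilon_j\{(Z_n-a_j)/\delta+\xi_{j,n}\},\qquad
\nu_M=\inf\{n\ge n_0:\max_jx_{j,n}\ge-M\}.$$
Let $N=\nu_0$, let $D=1$ exactly when $x_{1,N}\ge0$, and let $R=x_{D,N}$. Put $n_1=\lceil\delta^{-7/4}\rceil$.

**Lemma 2.2.** *Suppose that there is a stopping time $\beta\le\lceil\delta^{-9/4}\rceil$ with $P_1(\beta\le N)\to0$, and that the following hold for $j=0,1$ and small $\delta$.*

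(a) *If $n_0\le n\le n_1$ and $n<\beta$, then $x_{j,n}\le-\delta^{-1/2}$.*

(b) *If $n_1<n<\beta$, then $|\xi_{j,n}|\le\delta^{-1/2}$ and $|\xi_{j,n}-\xi_{j,n-1}|\le\delta^{1/2}$.*

(c) *For a continuous $F_j$, $\xi_{j,n}=F_j(t_n,\delta S_n)+o_P(1)$ uniformly for $t_n$ in compact subsets of $(0,\infty)$.*

*Then:*

(i) *For $y\ge1$, the number $\mathcal N_y$ of $n\in[n_0,N\wedge\beta)$ with $\max_jx_{j,n}\ge-y$ satisfies $\|\mathcal N_y\|_2\le Cy^{12}$.*

(ii) *$E_1[R^p;N<\beta]=O(1)$ for every $p\ge1$.*

(iii) *$(t_N,D,\delta S_N,R)\Rightarrow(\tau,D,W_\tau,R_D)$, with $R_0,R_1$ independent of $W$.*

*Proof.* If $y>\delta^{-1/5}$, then $\mathcal N_y\le\delta^{-9/4}\le y^{12}$. Otherwise every counted time $n$ exceeds $n_1$. Take $m=\lceil Cy^2\rceil$ with $C$ large. By the Berry–Esseen theorem, each of the events $\pm(\zeta_{n+1}+\cdots+\zeta_{n+m})\ge y+1$ has probability at least $c$. Since $m\delta^{1/2}<1$, one of them forces $N\wedge\beta\le n+m$. Thus $\mathcal N_y/m$ has a geometric tail, proving (i).

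On $\{N<\beta\}$ we have $R\le x_{D,N-1}+|\zeta_N|+1$. Hence
$$E_1[R^p;N<\beta]\le\sum_{y=1}^\infty E_1\mathcal N_y\;E_1(|\zeta_1|+2-y)_+^p,$$
which is bounded because $\zeta_1$ has exponential tails. This proves (ii).

Fix $M$, write $\nu=\nu_M$, and let $D_\nu$ be the boundary approached at time $\nu$. Donsker's theorem, (a) and (b) give $(t_\nu,D_\nu,\delta S_\nu)\Rightarrow(\tau,D,W_\tau)$. The proof of (ii) applies to $\nu$, with constants independent of $M$ once $\delta$ is small. Along subsequences, therefore, $x_{D_\nu,\nu}$ converges jointly to a variable $x$ satisfying
$$x=-M+O_P(1)\quad\text{uniformly in }M.\tag{2.4}$$
By (c), the subsequent increments of $x_{D_\nu,n}$ converge jointly to those of a random walk with steps $\varepsilon_Ds$, independent of the other variables given $D$. This walk oscillates and its steps have no atoms. Thus $N-\nu$ is tight, $P_1(D=D_\nu)\to1$, and $R$ converges to the overshoot over zero of the walk started at $x$. Letting $M\to\infty$ and applying the renewal theorem proves (iii). $\square$

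We now define the GLR test. Let
$$\Lambda_n=\max_{\eta\in\overline{\mathcal U}}L_n(\delta/2,\eta)-\max_{\eta\in\overline{\mathcal U}}L_n(-\delta/2,\eta).$$
The test stops at the first $n$ for which $\Lambda_n\notin(a_0,a_1)$, and accepts $H_1$ if $\Lambda_n\ge a_1$. This is the rule above with $n_0=1$ and $\xi_{j,n}=\xi_n:=(\Lambda_n-Z_n)/\delta$. Put
$$q(y)=\ell(y)'J^{-1}\{ks(y)+r(y)\}+\tfrac12\ell(y)'J^{-1}\Gamma J^{-1}\ell(y).$$

**Lemma 2.3.** *The GLR test satisfies the assumptions of Lemma 2.2 with $F_j(t,y)=q(y)/t$. Jointly with $D$,*
$$(Z_N-a_D)/\delta\Rightarrow\varepsilon_DR_D-q(W_\tau)/\tau,\tag{2.5}$$
*and all moments of the left side are bounded.*

*Proof.* We can write $\xi_n=nh(S_n/n,\delta)$. When the sample mean is $\bar x$ and $\gamma=0$, the likelihood has a unique, nondegenerate maximum at $\eta$. Hence $h$ is smooth near $(0,0)$, and it is even in $\delta$.

At this sample mean, orthogonality makes the $\eta$-gradient of $L_n(\gamma,\eta)/n$ of order $\gamma^2$. Maximizing therefore gains $O(\gamma^4)$, so $h(0,\delta)=O(\delta^3)$. By the envelope theorem, $h(y,0)$ is the change in the $\gamma$-score at $\bar x+y$ when $\eta$ is replaced by its estimate $\eta+J^{-1}\ell(y)+O(|y|^2)$. Taylor's formula, (2.1) and $E\partial_\eta^2s=-\Gamma$ now give
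$$h(y,\delta)=q(y)+O((|y|+\delta)^3),\qquad \nabla_yh=O(|y|+\delta)\tag{2.6}$$
near the origin. This proves (c). Everywhere $|h|\le C(1+|y|)$, so with $S_n^\circ=S_n-E_1S_n$,
$$|\xi_n|\le C(|S_n^\circ|^2/n+t_n).\tag{2.7}$$

By Doob's inequality, the maximum of $|S_n^\circ|^2/n$ over a dyadic block has moments bounded uniformly in the block. It follows that $\|\max_{t_n\le t}|\Lambda_n|\|_p\le C_p\sqrt t$ for $t\le1$. For $t_n\ge1$, $\Lambda_n$ is at least $ct_n$ minus a variable with $L^p$ norm $O(\sqrt{t_n})$. Thus, for every $p$,
$$P_1(t_N\le t)+P_1(t_N\ge1/t)\le C_pt^p\qquad(0<t<1).\tag{2.8}$$
Splitting according to the dyadic block containing $N$, and using (2.7), (2.8) and the Cauchy–Schwarz inequality, bounds all moments of $\xi_N$.

Let $\beta$ be the first $n$ with $n\ge\delta^{-9/4}$ or $|X_n|+|S_n^\circ|/\sqrt n>\delta^{-1/20}$. Then $P_1(\beta\le N)=O(\delta^p)$ for every $p$. For $n<\beta$, (2.7) gives $\Lambda_n=o(1)$ if $n\le n_1$, and $|\xi_n|\le C\delta^{-1/4}$ in all cases. For $n_1<n<\beta$, (2.6) gives $|\xi_n-\xi_{n-1}|\le C\delta^{7/8-1/10}$. Hence (a) and (b) hold.

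Finally, $(Z_N-a_D)/\delta=\varepsilon_DR-\xi_N$, so Lemma 2.2 gives (2.5) and the moment bounds on $\{N<\beta\}$. The complementary event contributes $o(1)$, since by (2.8) each moment of $Z_N$ is at most a power of $1/\delta$. $\square$

**Theorem 2.4.** *For any error bounds such that $b_j\to a_j$,*
$$n_i^*=K_i/I_i+\bar v_i/\mathcal I+o(1).\tag{2.9}$$
*If $\alpha_j=\alpha_j(\eta)$ are the error probabilities of the GLR test, then $b_j\to a_j$ and*
$$E_{i,\eta}N=n_i^*(\eta)+\Delta_i(\eta)+o(1)\qquad(i=0,1),\tag{2.10}$$
*uniformly on compact subsets of $\mathcal U$.*

*Proof.* Given $s(W)$ and $r(W)$, the vector $\ell(W_\tau)$ is $N(0,\tau J)$. So $q(W_\tau)/\tau$ has the constant conditional mean $\frac12\operatorname{tr}(J^{-1}\Gamma)$ and the conditional variance
$$V=\frac{\{ka_D+r(W_\tau)\}'J^{-1}\{ka_D+r(W_\tau)\}}{\tau}+\tfrac12\operatorname{tr}\{(J^{-1}\Gamma)^2\}.\tag{2.11}$$
Note that $E_1V=\mathcal I\Delta_1$.

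Let $A=Z_N-a_D$ for the GLR test. Then
$$e^{a_j-b_j}=E_1[e^{-A}\mid D=j],\qquad E_1[e^{-A};A<-1]\le CP_0(A<-1)=O(\delta^4).\tag{2.12}$$
The second relation and Lemma 2.3 justify Taylor expansion of the exponential. We obtain
$$b_j=a_j+\delta d_j(\eta)+o(\delta),\qquad d_j=\varepsilon_j\rho_j-\tfrac12\operatorname{tr}(J^{-1}\Gamma),\tag{2.13}$$
and then $2\delta^{-2}E_1g(Z_N-b_D)\to\bar v_1+\mathcal I\Delta_1$. By Lemma 2.1,
$$E_1N=K_1/I_1+\bar v_1/\mathcal I+\Delta_1+o(1).$$

The same argument with $\xi_n=0$ gives this formula without $\Delta_1$ for SPRTs. The map from the thresholds of an SPRT to its $(b_0,b_1)$ is continuous, and is locally within $O(\delta)$ of the identity. By Brouwer's theorem, every pair near $(a_0,a_1)$ is attained for small $\delta$. The Wald–Wolfowitz theorem now gives (2.9), and (2.10) follows. $\square$

## 3. The converse

By Lemma 2.1, a good test must stop with $Z_N$ close to $b_0$ or $b_1$. There are two obstacles: $Z_n$ moves by jumps, and it depends on the unknown $\eta$. We show that the two losses add. The first is described by the following lemma. Stopping problems of this type, with a boundary shifted by the mean overshoot, go back to Chernoff [6] and Hogan [12].

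**Lemma 3.1.** *Let $Y_n$ be a random walk from zero whose steps have mean zero, no atoms and exponential tails. Let $v$ be the variance of its limiting overshoot. There is a function $f$, with $f(y)\to v$ as $y\to-\infty$, such that*
$$\liminf_{m\to\infty}E\Big[\{(y+Y_{T'})^2+V\}1_{\{T'\le m\}}+(y+Y_m)_+^21_{\{T'>m\}}\Big]\ge f(y)+V$$
*for all real $y$, all constants $V\ge0$ and all possibly randomized stopping times $0\le T'\le\infty$.*

*Proof.* Let $T_+$ and $H$ be the first ascending ladder time and height. The limiting mean overshoot is $\rho=EH^2/(2EH)$. Let $f(y)$ be the expected square of $y+Y_n$ at the first $n\ge0$ with $y+Y_n\ge-\rho$. By the renewal theorem, $f(y)\to v$ as $y\to-\infty$, and $f(y)\le y_+^2+C$.

We have $E(y+H)^2-y^2=2(y+\rho)EH$. Optional stopping along the ladder heights gives $f(y)\le y^2$. Also
$$Ef(y+H)-f(y)=G(y):=2(y+\rho)_+EH.$$
The function $\dot f(y)=Ef(y+Y_1)-f(y)$ is locally bounded and vanishes below $-\rho$. Dynkin's formula gives $G(y)=E\sum_{n<T_+}\dot f(y+Y_n)$. By the duality lemma [9, XII.2], the occupation measure before $T_+$ is the renewal measure of the weak descending ladder height $H_-\le0$. Hence
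$$\dot f(y)=G(y)-EG(y+H_-)\ge0,$$
and $f(y+Y_n)$ is a submartingale.

The expectation in the lemma is therefore at least $f(y)+V-(C+V)P(T'>m)$, which suffices if $T'<\infty$ a.s. It is also at least $E(y+Y_{T'\wedge m})_+^2$. The submartingale $(y+Y_n)_+^2$ gains at least $E(Y_1)_+^2$ in mean at each visit of $y+Y_n$ to $[0,\infty)$, and there are infinitely many visits. So this second bound tends to infinity if $P(T'=\infty)>0$. $\square$

As in Woodroofe [22], optimality is expressed through averages over the nuisance parameter. The weight may be concentrated on an arbitrarily small open set, and the competing test may be designed for that weight.

**Theorem 3.2.** *Let $w\ge0$ be continuous with compact support in $\mathcal U$. Let $(N',D')$ be any tests whose two error probabilities are no larger than those of the GLR test $(N,D)$ at each $\eta$ in the support of $w$. Then*
$$\liminf_{\delta\to0}\int(E_{i,\eta}N'-E_{i,\eta}N)\,w(\eta)\,d\eta\ge0\qquad(i=0,1).\tag{3.1}$$
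*If instead their error probabilities there are at most the constants $\alpha_j$ for which $b_j=a_j$, then*
$$\liminf_{\delta\to0}\int(E_{i,\eta}N'-n_i^*-\Delta_i)\,w\,d\eta\ge0\qquad(i=0,1).\tag{3.2}$$

*Proof.* In both cases $b_j=a_j+\delta d_j(\eta)+o(\delta)$ locally uniformly, with $d_j$ continuous. Put
$$\mathcal R(\eta)=2\delta^{-2}E_{1,\eta}\,g(Z_{N'}(\eta)-b_{D'}(\eta)).$$
By Lemma 2.1 and Theorem 2.4, after absorbing $1/\mathcal I$ into $w$, it suffices to prove
$$\liminf_{\delta\to0}\int w\mathcal R\,d\eta\ge\int w\,(\bar v_1+E_1V)\,d\eta.$$
Let $\pi_\lambda$ be the centered normal density with covariance $\lambda^2\mathrm{Id}$. Extending $w\mathcal R$ by zero, we have
$$\int w\mathcal R\,d\eta=\int\!\!\int(w\mathcal R)(\eta+\delta u)\,\pi_\lambda(u)\,du\,d\eta.$$
By Fatou's lemma it is enough to show, for fixed $\eta$ with $w(\eta)>0$, that
$$\mathcal L_\lambda:=\liminf_{\delta\to0}\int\frac{(w\mathcal R)(\eta+\delta u)}{w(\eta)}\,\pi_\lambda(u)\,du\tag{3.3}$$
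satisfies $\liminf_{\lambda\to\infty}\mathcal L_\lambda\ge\bar v_1+E_1V$.

Fix $\lambda$, large numbers $C_*$ and $M$, and an integer $m$. Let $\nu=\nu_M$ be the first exit time of $\Lambda_n$ from $(a_0+M\delta,a_1-M\delta)$. Its definition does not involve $\eta$. We bound the loss in three cases, writing $Z_n$, $\xi_n$ and $b_j$ for their values at $\eta+\delta u$.

*The case $N'<\nu$.* The loss $2\delta^{-2}g(Z_{N'}-b_{D'})$ is at least $C_*$ unless, for some $n<\nu$ and some $j$, $|Z_n-a_j|\le C\delta$. Here $C$ depends on $C_*$ but not on $M$. At such a time $|\xi_n|\ge M-C$. By Donsker's theorem and (2.8), with probability arbitrarily close to one all such $t_n$ lie in a fixed compact subset of $(0,\infty)$. On that set $\max|\xi_n|$ is tight, by Lemma 2.3. So the upper limit of the probability of the exception tends to zero as $M\to\infty$.

*The case $\nu\le N'\le\nu+m$.* The loss is at least $2\delta^{-2}\min_jg(Z_{N'}-b_j)$.

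*The case $N'>\nu+m$.* The function
$$\tilde g(z)=g(z-b_0)1_{\{z<b_0\}}+g(z-b_1)1_{\{z>b_1\}}$$
is at most $\min_jg(z-b_j)$ and is convex in $e^{-z}$. The martingale $e^{-Z_{n\wedge N'}}$ is uniformly integrable, because $N'$ is finite under $P_0$. By Jensen's inequality, the conditional expected loss at time $\nu+m$ is at least $2\delta^{-2}\tilde g(Z_{\nu+m})$.

These bounds involve only what is known at time $\nu+m$, and we now pass to the limit in them. Take a subsequence that attains (3.3) and along which, under $P_{1,\eta}$,
$$\big(t_\nu,\ D_\nu,\ \delta S_\nu,\ x_{D_\nu,\nu},\ (N'-\nu)\vee(-1),\ (\zeta_{\nu+n})_{n\ge1}\big)\Rightarrow\big(\tau,D,W_\tau,x,T',(\zeta^*_n)\big).$$
Here $T'$ takes values in the compact set $\{-1,0,1,\ldots,\infty\}$. Put $Y_n=\varepsilon_D(\zeta_1^*+\cdots+\zeta_n^*)$. The variables $\zeta_i^*$, $i>n$, are independent of $(\tau,D,W_\tau,x)$, the earlier steps and the events $\{T'=j\}$, $j\le n$, taken together, because this is so before the limit. Thus on $\{T'\ge0\}$, $T'$ is a randomized stopping time for $Y$.

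For each $u$, Taylor expansion gives two further joint limits. First, the likelihood ratio of $P_{1,\eta+\delta u}$ to $P_{1,\eta}$ at time $\nu+m$ converges to
$$L(u)=\exp\{u'\ell(W_\tau)-\tau u'Ju/2\}.$$
Second, for $0\le n\le m$,
$$\delta^{-1}\{Z_{\nu+n}(\eta+\delta u)-Z_{\nu+n}(\eta)\}\Rightarrow u'\{ka_D+\tau\Gamma\hat u+r(W_\tau)\}-\tau u'\Gamma u/2,$$
where $\hat u=J^{-1}\ell(W_\tau)/\tau$. At $u=\hat u$ the right side is $q(W_\tau)/\tau$, the limit of $\xi_{\nu+n}(\eta)$. Subtracting, we find that
$$\varepsilon_{D_\nu}\delta^{-1}(Z_{\nu+n}-b_{D_\nu})(\eta+\delta u)\Rightarrow x+Y_n+\varepsilon_D\{e(u)-d_D\},$$
where
$$e(u)=(u-\hat u)'\{ka_D+r(W_\tau)\}-\tau(u-\hat u)'\Gamma(u-\hat u)/2.$$

Let $\bar P$ be the joint law of $u$ and the limiting variables obtained by weighting with $\pi_\lambda(u)L(u)\,du$. Under $\bar P$, the law of $u$ given all the other variables is normal, with precision $\tau J+\lambda^{-2}\mathrm{Id}$ and mean $(\tau J+\lambda^{-2}\mathrm{Id})^{-1}\tau J\hat u$. Let $y$ and $V_\lambda$ be the conditional mean and variance of $x+\varepsilon_D\{e(u)-d_D\}$. Both $y-x$ and $V_\lambda$ are functions of $(\tau,W_\tau)$.

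Apply Fatou's lemma to the three bounds, and then integrate over $u$, using Jensen's inequality in the third. This gives
$$\mathcal L_\lambda\ge\bar E\Big[C_*1_{\{T'=-1\}}+\{(y+Y_{T'})^2+V_\lambda\}1_{\{0\le T'\le m\}}+(y+Y_m)_+^21_{\{T'>m\}}\Big]-o_M(1),$$
where $o_M(1)$ does not depend on $m$ and vanishes as $M\to\infty$. Let $m\to\infty$ and apply Lemma 3.1 conditionally, with $f_j$ the function for steps $\varepsilon_js$. Then
$$\mathcal L_\lambda\ge\bar E\min\{C_*,f_D(y)+V_\lambda\}-o_M(1).$$
The joint law of $(u,\tau,W_\tau)$ does not depend on $M$, so (2.4) implies that $y\to-\infty$ in $\bar P$-probability as $M\to\infty$. Letting $M\to\infty$ and then $C_*\to\infty$, we get $\mathcal L_\lambda\ge\bar E(v_D+V_\lambda)$.

The weighting only adds a drift to $\ell(W)$, so it leaves the law of $(\tau,D,r(W_\tau))$ unchanged. Under $\bar P$ we have $\hat u=O_P(\lambda)$. As $\lambda\to\infty$, the conditional law of $u-\hat u$ therefore approaches $N(0,(\tau J)^{-1})$, under which $e(u)$ has the variance $V$ of (2.11). Thus $V_\lambda-V\to0$ in probability, and Fatou's lemma completes the proof. $\square$

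## 4. Sequential $t$-tests

Now let $X_1,X_2,\ldots$ be i.i.d. $N(\mu,\sigma^2)$, with $H_0:\mu\le\mu_0$ and $H_1:\mu\ge\mu_1$ and no restriction on $\sigma$. By a change of units, take $\mu_1=-\mu_0=\frac12$. Fix $\alpha_0,\alpha_1>0$ with $\alpha_0+\alpha_1<1$, and let $a_0,a_1$ be the two logarithms in (2.2).

For this family, with $\eta$ the variance, we have $s=x/\eta$, $k=-1/\eta$, $J=1/(2\eta^2)$ and $\Gamma=r=0$. Hence $\Delta_i=2\kappa_i$. For standard normal steps, the Wiener–Hopf factorization reads
$$Ee^{zR_1}\,Ee^{-zR_1}=2(e^{z^2/2}-1)/z^2,$$
so $\bar v_i/\mathcal I=\frac14$. Write $\rho=ER_1\approx0.583$.

To attain (3.2), the error probabilities must be correct to within $o(\sigma^{-2})$ at each large $\sigma$. We obtain this by carrying the boundary correction of Siegmund [17] one order further, with an estimated variance. Set
$$U=\sum_{i\le4}(X_i-\overline X_4)^2,\qquad
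\hat\sigma_n^2=\frac1n\Big\{\sum_{i\le n}(X_i-\overline X_n)^2-U\Big\}.$$
The variable $U\sim\sigma^2\chi_3^2$ is independent of $(\overline X_n,\hat\sigma_n)_{n\ge4}$ and is reserved for later use. Given constants $c_0,c_1$ and $n_0>4$, let $N$ be the first $n\ge n_0$ at which
$$\sum_{i\le n}X_i\ge a_1\hat\sigma_n^2-\rho\hat\sigma_n+c_1
\quad\text{or}\quad
\sum_{i\le n}X_i\le a_0\hat\sigma_n^2+\rho\hat\sigma_n+c_0.\tag{4.1}$$
Let $D=1$ exactly when the first inequality holds.

**Lemma 4.1.** *The constants $n_0,c_0,c_1$ can be chosen so that, for $i=0,1$ and $\sigma\to\infty$,*
$$P_{\mu_i,\sigma}(D\ne i)=\alpha_i+o(\sigma^{-2}),\qquad E_{\mu_i,\sigma}N=2K_i\sigma^2+\tfrac14+2\kappa_i+o(1).$$

*Proof.* Put $\delta=1/\sigma$ and use the notation of Section 2 for the observations $X_i/\sigma$. Under $\mu_1$, the variables $G_i=(X_i-\mu_1)/\sigma$ are standard normal. With $Q_n=\sum_{i\le n}(G_i^2-1)$,
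$$Z_n=\delta n\overline G_n+t_n/2,\qquad e_n:=\hat\sigma_n^2/\sigma^2-1=Q_n/n-\overline G_n^2-U/(n\sigma^2).$$
Rule (4.1) is the rule of Lemma 2.2 with
$$\xi_{j,n}=-a_je_n/\delta+\varepsilon_j\rho\sqrt{1+e_n}-c_j\delta.$$

*Step 1: first-order behavior.* Let $L=\delta^{-1/100}$. Let $\beta$ be the first $n$ at which one of the following occurs:
$$n\ge\delta^{-9/4};\qquad |G_n|+\sqrt n\,|\overline G_n|+|Q_n|/\sqrt n>L;\qquad n\ge n_0\text{ and }1+e_n<\delta^{1/20}.$$
For $n\le n_1$ and $n<\beta$ we have $|Z_n|\le CL\delta^{1/8}$, which gives (a). Condition (c) is immediate. Condition (b) follows from the bound $|e_n|\le CL\delta^{7/8}$ for $n_1\le n<\beta$ and the recursion
$$(n+1)(e_{n+1}-e_n)=\frac{n}{n+1}(G_{n+1}-\overline G_n)^2-1-e_n.\tag{4.2}$$

Summing chi-squared lower tails gives $P(\inf_{n\ge n_0}(1+e_n)\le z)\le Cz^{(n_0-4)/2}$. Stopping with $t_N\le t$ requires either $\max_{t_n\le t}|Z_n|\ge t^{1/4}$ or $\inf_{n\ge n_0}(1+e_n)\le Ct^{1/4}$. The same is true with $\nu_M$ in place of $N$, for any $M\le\delta^{-1/2}$. The upper tail of $t_N$ is bounded as before.

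For any prescribed $p$, a large $n_0$ therefore gives (2.8) for these stopping times, and $P_1(\beta\le N)=O(\delta^p)$. The dyadic argument of Lemma 2.3 then bounds the moments, up to any prescribed order, of $\delta Q_N$, $\overline G_N/\delta$ and $e_N/\delta$. Lemma 2.2(ii) does the same for $R$. Only finitely many moments are used below, and we fix $n_0$ large enough for all of them.

Now
$$A:=Z_N-a_D=a_De_N+\varepsilon_D\delta\big(R-\rho\sqrt{1+e_N}\big)+c_D\delta^2.\tag{4.3}$$
By Lemma 2.2, $A/\delta\Rightarrow a_D\sqrt{2/\tau}\,G+\varepsilon_D(R_D-\rho)$, with $G$ an independent standard normal variable. As in (2.12), it follows that
$$2\delta^{-2}E_1g(A)\to2\kappa_1+\tfrac14.\tag{4.4}$$

In Steps 2 and 3 we show that
$$E_1[Q_N/t_N;D=j]\quad\text{and}\quad\delta^{-1}E_1[R-\rho;D=j]\tag{4.5}$$
have limits that do not depend on $c_0,c_1$. Grant this for the moment. The other terms of $\delta^{-2}E_1[A-c_j\delta^2;D=j]$ in (4.3) also have such limits, by Lemma 2.2 and the independence of $U$ and $(N,D)$. So does $\delta^{-2}E_1[A^2;D=j]$.

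If $b_j$ is formed from the actual error probabilities, the first identity in (2.12) then gives
$$b_j=a_j+\delta^2(c_j+C_j)+o(\delta^2),$$
with $C_j$ independent of $c_0,c_1$. Choosing $c_j=-C_j$ proves the first assertion. The second follows from (4.4), the identity in the proof of Lemma 2.1 and $I_1=\delta^2/2$.

*Step 2: the first limit in (4.5).* For $\lambda\ge0$ and $\omega=\sqrt{2\lambda+1/4}$, put
$$u_\lambda(z)=e^{(a_j-z)/2}\,\frac{\sinh\omega(z-a_{1-j})}{\sinh\omega(a_j-a_{1-j})},\qquad
u(t,z)=\int_0^{1/\delta}e^{-\lambda t}u_\lambda(z)\,d\lambda.$$
Then $u(t,a_j)=(1-e^{-t/\delta})/t$ and $u(t,a_{1-j})=0$. The functions $u,u_z,u_{zz}$ are bounded in absolute value by
$$C(1+t^{-2})\exp\{4\delta^{-1/2}\operatorname{dist}(z,[a_0,a_1])\}.\tag{4.6}$$

For $\vartheta=-\frac12\pm\omega$, exponential tilting shows that $e^{\vartheta Z_n-\lambda t_n}(Q_n-\vartheta^2t_n)$ is a mean zero martingale. Hence so is
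$$Q_nu(t_n,Z_n)-t_nu_{zz}(t_n,Z_n).$$
Stop it at the bounded time $N\wedge\beta$. At that time the distance in (4.6) is at most $\delta^{1/2}+\delta^2+\delta\max_{n\le\lceil\delta^{-9/4}\rceil}|G_n|$. The exponential factor therefore has bounded moments, and it is bounded on $\{N<\beta\}$.

The event $\{\beta\le N\}$ contributes $o(1)$, and off it $t_N/\delta\ge\delta^{-3/4}$. Thus
$$E_1\Big[\frac{Q_N}{t_N};D=j\Big]
=E_1\Big[t_Nu_{zz}(t_N,Z_N)-\delta Q_N\frac{u(t_N,Z_N)-u(t_N,a_D)}{\delta};\,N<\beta\Big]+o(1).$$
At points within $O(\delta)$ of $a_0$ or $a_1$, dominated convergence shows that $u_z$ and $u_{zz}$ tend to the corresponding integrals over $(0,\infty)$ at the threshold. So the integrand converges in law by Lemma 2.2, to a limit free of $c_0,c_1$. It is uniformly integrable by (4.6) and Step 1.

*Step 3: the second limit in (4.5).* Consider the standard normal walk started at $x$, and let $\chi(x)+\rho$ be its expected position on first entering $[0,\infty)$. Then $\chi(x)=x-\rho$ for $x\ge0$, and $E\chi(x+G)=\chi(x)$ for $x<0$.

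By Stone's theorem [20], a positive step law with a density and an exponential moment has a renewal function that differs from its linear asymptote by an exponentially small amount. Applied to ladder heights, together with Wald's equation, this gives $|\chi(x)|\le Ce^{cx}$ for $x<0$. Writing $x_n=x_{j,n}$ and $\mathcal F_n$ for the information at time $n$, we therefore have
$$E_1[R-\rho;D=j]=E_1\sum_{n_1\le n<N\wedge\beta}E_1[\chi(x_{n+1})-\chi(x_n)\mid\mathcal F_n]+o(\delta).\tag{4.7}$$

For $n$ in this sum, $\delta/t_n\le\delta^{3/4}$. Given $\mathcal F_n$, the increment $x_{n+1}-x_n$ is a function of $z=\varepsilon_jG_{n+1}$. By (4.2), on $|z|\le L$ this function is
$$z+\delta p_n(z)+O(\delta^{3/2}),\qquad p_n(z)=\varepsilon_j\{\tfrac12-a_j(z^2-1)/t_n\},$$
and the remainder has derivative $O(\delta^{3/2})$. With $\varphi$ the standard normal density, the corresponding part of the law of the increment has density $\varphi-\delta(p_n\varphi)'+O(\delta^{5/4})\varphi$. The summand in (4.7) is consequently
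$$\delta\{f_0(x_n)+f_1(x_n)/t_n\}+O(\delta^{5/4}e^{cx_n})+O(e^{-L^2/4}).$$
Here $f_0,f_1$ are continuous functions, free of $\delta,c_0,c_1$, which are $O(e^{cx})$ on $x\le0$. The last term accounts for $|z|>L$. By Lemma 2.2(i), the error terms sum to $o(\delta)$ in mean.

It remains to show that $E_1\sum f_l(x_n)t_n^{-l}$ converges for $l=0,1$. Terms with $x_n<-\delta^{-1/2}$ are negligible. For the others $n\ge\nu_{\delta^{-1/2}}$, so by Step 1 the factors $1/t_n$ are dominated by a single variable with bounded sixth moment. By Lemma 2.2(i) and Hölder's inequality, the sum of absolute values is bounded in $L^{3/2}$, and the terms with $n<\nu_M$ contribute $o_M(1)$.

For the terms with $n\ge\nu_M$, the proof of Lemma 2.2(iii) gives the subsequential limit $E_1[\tau^{-l}\Phi_l(x);D=j]$. Here $x$ satisfies (2.4), and $\Phi_l(x)$ is the expected sum of $f_l$ along the standard normal walk from $x$ before it enters $[0,\infty)$. Decomposing at ladder times and using duality gives
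$$\Phi_l(x)=\int_{[0,-x)}f_l^*(x+h)\,U_+(dh),\qquad f^*_l(z)=\int f_l(z+h)\,U_-(dh),$$
where $U_\pm$ are the ascending and descending ladder renewal measures. The function $f_l^*$ is continuous and $O(e^{cz})$ on $z\le0$. By the key renewal theorem, $\Phi_l$ is bounded and has a limit at $-\infty$. Letting $M\to\infty$ finishes the proof. $\square$

**Theorem 4.2.** *Let $\mathcal C(\alpha_0,\alpha_1)$ be the class of tests that reject $H_i$ with probability at most $\alpha_i$, for every $\mu$ in $H_i$, every $\sigma>0$ and $i=0,1$. There is a test in $\mathcal C(\alpha_0,\alpha_1)$ such that, as $\sigma\to\infty$,*
$$E_{\mu_i,\sigma}N=\frac{2K_i\sigma^2}{(\mu_1-\mu_0)^2}+\frac14+2\kappa_i+o(1)\qquad\text{for both }i=0,1.$$
*Every test $(N',D')$ in $\mathcal C(\alpha_0,\alpha_1)$ satisfies*
$$\limsup_{\sigma\to\infty}\Big\{E_{\mu_i,\sigma}N'-\frac{2K_i\sigma^2}{(\mu_1-\mu_0)^2}\Big\}\ge\frac14+2\kappa_i\qquad(i=0,1).$$
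*When $\sigma$ is known, the minimum is given by the first formula without the term $2\kappa_i$.*

*Proof.* The last assertion is (2.9). The lower bound follows by applying (3.2) to the observations $\delta X_i$, with $\eta=\delta^2\sigma^2\in(1,2)$.

For the construction, start with the test of Lemma 4.1. Since $\hat\sigma_n$ is translation invariant, its probability of accepting $H_1$ is nondecreasing in $\mu$. It is thus enough to control its error probabilities $\alpha_i(\sigma)$ at $\mu_i$. Put
$$h(\sigma)=1\wedge\sup_{\sigma'\ge\sigma}\max_i2\{\alpha_i(\sigma')/\alpha_i-1\}_+.$$
This function is nonincreasing and $o(\sigma^{-2})$. Let $\alpha_*=\alpha_0\wedge\alpha_1$, and choose $z$ with $P(\chi_3^2\le z^2)\ge1-\alpha_*/2$.

After four observations, abandon (4.1) with probability $1\wedge2h(\sqrt U/z)$. In that case apply Stein's [19] two-stage test to new observations, with error bounds $\alpha_i/2$. Stein's test meets these bounds for all $\sigma$ and has expected sample size $O(1+\sigma^2)$.

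The decision to switch is independent of the outcome of (4.1). Its probability $\pi(\sigma)$ is at least $\min\{1-\alpha_*/2,h(\sigma)\}$. Whichever term attains this minimum,
$$(1-\pi(\sigma))\alpha_i(\sigma)+\pi(\sigma)\alpha_i/2\le\alpha_i,$$
so the modified test is in $\mathcal C(\alpha_0,\alpha_1)$. Finally, $\sigma^2h(\sigma)$ is bounded and tends to zero, and $E(1/\chi_3^2)<\infty$. Dominated convergence gives $\sigma^2\pi(\sigma)\to0$. Hence the modification changes the expected sample sizes by $o(1)$. $\square$

## 5. Examples and extensions

When $\alpha_0=\alpha_1$, so that $a_1=-a_0=a$, we have $E_ie^{-\lambda T}=\cosh(a/2)/\cosh(a\sqrt{2\lambda+1/4})$. Integrating over $\lambda$ shows that the cost of not knowing the variance is
$$2\kappa_i=2\cosh(a/2)\int_{a/2}^\infty\frac{x\,dx}{\cosh x}.$$
For $\alpha_0=\alpha_1=0.05$ this is approximately $5.14$ observations.

In the Behrens–Fisher problem with sampling in pairs, $s=(x-y)/(\sigma_1^2+\sigma_2^2)$ and $\Gamma=r=0$. The cost (2.3) is $2\kappa_i(\sigma_1^4+\sigma_2^4)/(\sigma_1^2+\sigma_2^2)^2$ pairs. For testing $\gamma=\log\sigma^2$ with an unknown normal mean, $k=r=0$, $J=-\Gamma=1$ and $\mathcal I=\frac12$. The cost is one observation, which is exactly what the SPRT based on Helmert's contrasts loses.

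The efficiency of three-stage tests found in [3] does not carry over to this regime. By Lemma 2.1, even first-order efficiency requires $Z_N-a_D\to0$ in probability. Suppose that a stage begins at a fixed positive distance from both thresholds. Then it is unlikely to end very close to one, by Chebyshev's inequality if the stage is short and by the Berry–Esseen theorem if it is long. By induction, no fixed number of stages suffices.

Several questions remain. For general families, the GLR test is optimal at its own error probabilities, as the SPRT is in [21], and (3.2) is a lower bound at prescribed ones. We have shown that (3.2) is attained only for the $t$-test. Lattice families such as the binomial are excluded by our assumptions. We have also not bounded the $o(1)$ terms, which would be needed to make the switching probability in Theorem 4.2 numerically explicit.
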